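# The Long-Run Cost of Rebalancing Few Assets at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Medeiros, Yang and Yang (2024) define the optimal cost-aware portfolio by solving, at each date, a mean-variance problem in which at most $s$ of $p$ positions may change. This paper asks what such a cap costs in the long run, when prices keep moving all $p$ weights. We work in the first-order Gaussian model of weight drift, with known and constant parameters. Let $D(n)$ be the expected loss that remains when one date's drift is hedged optimally with $n$ trades. If a fixed share of each asset's variance is idiosyncratic and $s\ge2$, the least long-run loss is
$$\Big(\sum_{k\ge0}\sqrt{2^kD(2^ks)}\Big)^2,$$
up to constant factors in the loss and in $s$ that do not depend on $p$. The upper bound respects the cap at every date. The lower bound holds even for an investor who knows all future prices. In diversified factor markets with $s$ at most a small multiple of $p$, the normalized loss has order $\log^2(p/s)/s$. In a one-factor market with cash and $s\le p^{1/3}$, date-by-date optimization instead loses at least a constant times $p^{1/3}/s^2$.

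## 1 Introduction

The mean-variance investor of Markowitz (1952) would like to hold
$$\pi\in\arg\min_{w^\top\mathbf 1=1}\ w^\top\Gamma w-\gamma w^\top\mu, \tag{1}$$
where $\mu$ and $\Gamma$ are the mean and covariance of returns and $\gamma$ is the risk tolerance. A portfolio does not stay at $\pi$ by itself. A return vector $r$ moves the weights from $w$ to
$$w^+=\frac{w\odot(\mathbf 1+r)}{1+w^\top r}. \tag{2}$$

For large asset universes, Fan, Medeiros, Yang and Yang (2024) respond to this drift with a sparse trade. At each date they minimize the objective in (1) plus a transaction cost, over self-financing trades with a bounded number of nonzero entries. Their theory concerns how well that trade can be estimated.

This leaves a prior question open. Every weight drifts at every date, and only $s$ weights can be corrected. How close to $\pi$ can the portfolio be kept, and does the best trade at each date keep it that close?

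### 1.1 Main Takeaways

We answer both questions in the first-order Gaussian approximation of (2), with known, constant parameters.

First, under an idiosyncratic-risk condition, the long-run problem reduces to one-date problems. Imagine an investor who waits $2^k$ dates and then spends $2^ks$ trades at once, and record the root mean square tracking error just after trading. The optimal long-run tracking error is the sum of these errors over $k$, up to constants in the error and in $s$ (Theorems 1 and 2). No factor depending on $p$ is lost. If the idiosyncratic share is $\rho$, the lower bound inflates $s$ by a factor of order $\log(2/\rho)$, and this order cannot be reduced (Proposition 1).

Second, for every covariance structure and $2\le s\le p$, bounded volatilities and gross exposure allow a loss of $O(\log^2(2p/s)/s)$. This rate cannot be improved in any diversified factor market, in the sense of Assumption (A2) below, when $s$ is at most a small multiple of $p$ (Corollary 2).

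Third, date-by-date optimization can miss this rate by a power of $p$. This happens for a portfolio held half in cash and half in equally weighted stocks driven by one factor (Theorem 3). Estimation error plays no part in the failure.

### 1.2 Brief Literature Review

A cap on the number of trades is closely related to a fixed fee for each asset traded. Liu (2004) treats such fees for uncorrelated assets, where the problem separates. Altarovici, Muhle-Karbe and Soner (2015) allow correlation, but charge one fee however many assets are traded. Ekren, Liu and Muhle-Karbe (2018) optimize the dates at which the whole portfolio is reset.

The closest formulation is that of Cai, Rosenbaum and Tankov (2017). It includes a fee for each coordinate of a correlated Brownian target and bounds the cost below by an infinite-dimensional linear program, which they solve explicitly in dimension one. We evaluate the capped problem, up to constants, in every dimension.

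In control theory, Siami, Olshevsky and Jadbabaie (2018) construct sparse actuator schedules that preserve controllability measures. Ramakanth, Tripathi and Modiano (2023) schedule the monitoring of correlated random walks. Their constraint limits which coordinates are observed, whereas ours limits which are moved.

Several of our tools are borrowed. Dyadic maintenance of a running sum appears in Chan, Shi and Song (2011), and square-root allocation of effort across levels in Giles (2008). Random sparsification is due to Maurey (see Pisier, 1981). The comparison of step functions with sparse Haar expansions is classical (DeVore, 1998). Autran (2026) uses Haar coefficients in a tracking problem with proportional costs. Lemma 3 uses Gaussian sumsets in the spirit of Talagrand (1995).

### 1.3 Organization of the Paper

Section 2 gives the model, the strategy and the general bounds. Section 3 treats factor markets and the date-by-date rule. Section 4 concludes. All proofs are in the Supplementary Material at the end.

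**Notations.** The letters $c,C,C_1,C_2$ denote positive absolute constants. We write $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\|x\|_0$ for the number of nonzero entries of $x$. The vector $x_{>n}$ is $x$ with its first $n$ entries set to zero. The $j$th unit vector is $e_j$, and $\odot$ is the entrywise product.

## 2 Methodology

### 2.1 Preliminary

There are assets $0,1,\dots,p$. Asset $0$, which may be cash, settles all trades. Returns over one date are $\varepsilon R_t+\varepsilon^2\mu$, with independent $R_t\sim N(0,\Gamma)$. For $w=\pi+\varepsilon x$, expanding (2) as $\varepsilon\to0$ gives
$$w^+=\pi+\varepsilon(x+\xi_t)+O(\varepsilon^2),\qquad \xi_{t,j}=\pi_j(R_{t,j}-\pi^\top R_t). \tag{3}$$
The budget constraint determines coordinate $0$, so we keep only coordinates $1,\dots,p$. The mean-variance objective then exceeds its minimum by $\varepsilon^4\|x\|_\Sigma^2$, where $\Sigma$ is the covariance matrix of the differences $R_{t,j}-R_{t,0}$.

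All our results concern the resulting first-order model,
$$x_t=x_{t-1}+\xi_t+\delta_t\in\mathbb R^p,\qquad x_0=0,\qquad \xi_t\ \text{i.i.d. }N(0,Q), \tag{4}$$
where $\delta_t$ is the trade. We allow any positive semidefinite $Q$ and $\Sigma$ with $\Sigma_{jj}>0$. The long-run loss of a sequence of trades is
$$\limsup_{m\to\infty}\frac1m\sum_{t=1}^mE\|x_t\|_\Sigma^2 .$$
We compare three problems.

1. **The capped investor.** The trade $\delta_t$ depends on $\xi_1,\dots,\xi_t$ and on independent randomization, and $\|\delta_t\|_0\le s$ at every date. The infimum of the long-run loss is $\mathcal L(s)$. Fan et al. count every asset, so a cap of $s_0$ in their convention lies between our caps $s_0-1$ and $s_0$.

2. **The clairvoyant investor.** Trades may depend on the whole future, and need only satisfy $\limsup_m m^{-1}\sum_{t\le m}E\|\delta_t\|_0\le s$. The infimum is $\underline{\mathcal L}(s)\le\mathcal L(s)$.

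3. **The one-date problem.** For real $n\ge0$ and $\xi\sim N(0,Q)$, put
$$d(\zeta,n)=\min_{\|y\|_0\le n}\|\zeta-y\|_\Sigma^2,\qquad D(n)=E\,d(\xi,n).$$

The bounds are expressed through
$$\mathcal E(s)=\sum_{k\ge0}\sqrt{2^kD(2^ks)},\qquad V=\sum_{j=1}^p\sqrt{\Sigma_{jj}Q_{jj}}.$$
The first sum is finite because $D(n)=0$ for $n\ge p$. In the setting of (3), if all volatilities are at most $\sigma$, then $V\le4\sigma^2\|\pi\|_1^2$.

Rescaling coordinates changes none of these quantities. Except in the explicit examples, we therefore take $\Sigma_{jj}=1$. We order the assets so that $v_j=\sqrt{Q_{jj}}$ is nonincreasing, and write $\tau(n)=\sum_{j>n}v_j^2$.

### 2.2 The Ladder Strategy

Let $z_t=\sum_{u\le t}\xi_u$ be the cumulative drift, with $\xi_u=0$ for $u\le0$. The recent drift at horizon $2^k$ is
$$u_t^k=\tfrac12\sum_{a\ge0}(1-2^{-k-1})^a\,\xi_{t-a}.$$
For an integer $n\ge0$, let $h_{n,1}(\zeta),\dots,h_{n,3n}(\zeta)$ minimize
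$$\Big\|\zeta_{>2n}-\sum_{i=1}^{3n}h_i\Big\|_\Sigma^2+\sum_{i=1}^{3n}\|h_i\|_2^2 \tag{5}$$
over vectors $h_i$ that each have at most one nonzero entry. Ties are broken by a fixed order on the assignments of coordinates to the $h_i$. Let $g_n(\zeta)$ be the minimum value, and put
$$G(n)=E\,g_n(\xi)+\tau(2n).$$

The strategy stores its positions in slots. Each slot holds a position in one asset. When the slot is refreshed, that position is replaced by the slot's current *quote*.

**Algorithm 1 (ladder).** The input is a list of integers $0\le n_0\le\dots\le n_K$ with $\tau(2n_K)=0$. All slots start empty.

1. For each $k<K$, open $3n_k$ *hedge slots* of level $k$. The $i$th has quote $h_{n_k,i}(u_t^k)$.
2. For each asset $j\le2n_K$, open a *core slot* of level $k_j=\min\{k:j\le2n_k\}$. It has quote $z_{t,j}e_j$.
3. Give each slot of level $k$ the weight $2^{-k}$. In order of decreasing weight, pack the slots into groups of total weight one. The last group may be lighter.
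4. At each date, each group independently draws one slot, using the weights as probabilities, and refreshes it. The last group may draw none.
5. Let $y_t$ be the sum of the contents of all slots. Trade $\delta_t=y_{t-1}-y_t$.

A core slot occasionally removes an asset's own drift. Between these resets, the hedge slots offset that drift with proxies. Recent drift is carried by a few proxies, and is spread over more of them as it ages.

We use the following assumptions where indicated.

- **(A1)** $\Sigma\succeq\rho\,\mathrm{diag}(\Sigma)$ for some $\rho\in(0,1]$.
- **(A2)** With $\Sigma_{jj}=1$, there are $\rho,\eta>0$ and a vector $b$ with $\|b\|_\infty\le1$ such that $\Sigma\succeq\rho(I+bb^\top)$ and $b^\top Qb\ge\eta\,p\operatorname{tr}Q$.

**Remark 1.** Assumption (A1) holds in any factor model whose uncorrelated residuals carry at least a share $\rho$ of each variance. The number of factors is unrestricted. If $\Gamma\succeq4\rho\,\mathrm{diag}(\Gamma)$ and asset $0$ is the least volatile, then (A1) holds, since $\Sigma_{jj}\le4\Gamma_{jj}$. Assumption (A2) adds a risk factor whose exposure drifts coherently across a diversified portfolio.

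### 2.3 Upper Bound under a Cap at Every Date

The first lemma relates (5) to the one-date problem. The second bounds the loss of the ladder.

**Lemma 1.** *For every integer $n\ge0$, $G(n)\le5V^2/(n+1)$, and $G(n)=0$ if $2n\ge p$. Under (A1), $G(n)\le9D(n)/\rho$.*

**Lemma 2.** *Algorithm 1 makes at most $2\lceil5\sum_{k\le K}2^{-k}n_k\rceil$ trades at each date. For every $t$, it satisfies*
$$E\|x_t\|_\Sigma^2\le11\sum_{k<K}2^kG(n_k).$$

Balancing the levels gives the upper bound.

**Theorem 1.** *Let $s\ge2$ be an integer.*

*(i) Under (A1), $\mathcal L(s)\le198\,\rho^{-1}\,\mathcal E(s/90)^2$.*

*(ii) For every $\Sigma$ and $Q$, if $s\le p$, then $\mathcal L(s)\le CV^2\log^2(2p/s)/s$.*

*In each case, Algorithm 1 with suitable $n_k$ respects the cap and keeps $E\|x_t\|_\Sigma^2$ below the bound at every date.*

### 2.4 Lower Bound under Perfect Foresight

A trade might be useful at many horizons at once. To add up the horizons, the lower bound must limit this reuse. It rests on two lemmas. The first converts a sparse approximation that usually works into one that works in mean square.

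**Lemma 3.** *For every $\Sigma$ and $Q$, if $P\{d(\xi,n)\le r^2\}\ge3/4$, then $D(3n)\le15r^2$.*

For the second, let $m\ge2$ be a power of two. For a dyadic interval $I\subset\{1,\dots,m\}$ with $|I|\ge2$, let $H_I$ equal $|I|^{-1/2}$ on the first half of $I$, $-|I|^{-1/2}$ on the second half, and zero elsewhere. Write $y_I=\sum_tH_I(t)y_t$.

**Lemma 4.** *Let $z$ be a scalar random walk with i.i.d. centered Gaussian steps. Let $y_1,\dots,y_m$ be any random variables on the same probability space. Let $N$ be the number of changes in the sequence $y$, and let $X=\sum_{t\le m}(z_t-y_t)^2$. For all $\lambda>0$ and $\rho\in(0,1]$,*
$$E\sum_I\min(\lambda^2,\lambda|y_I|)\le C\big\{\lambda^2\log(2/\rho)\,EN+\rho\,EX+\lambda^2\big\}.$$

Thus each trade is charged at only about $\log(2/\rho)$ horizons. Its use at other horizons is paid for in idiosyncratic risk.

**Theorem 2.** *Under (A1), for every real $s>0$,*
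$$\underline{\mathcal L}(s)\ge c\,\mathcal E\big(Cs\log(2/\rho)\big)^2 .$$

Since $\mathcal E$ is nonincreasing, the two theorems immediately give the following.

**Corollary 1.** *Under (A1), for every integer $s\ge2$,*
$$c\,\mathcal E\big(Cs\log(2/\rho)\big)^2\le\underline{\mathcal L}(s)\le\mathcal L(s)\le198\,\rho^{-1}\mathcal E(s/90)^2 .$$
*Moreover, $\mathcal L(\lceil C_1s\log(2/\rho)\rceil)\le C_2\,\rho^{-1}\underline{\mathcal L}(s)$.*

For fixed $\rho$, knowing future prices and saving unused trades are together worth at most a constant factor in the cap and in the loss. The next result shows that the inflation of $s$ in Theorem 2 has the right order in model (4).

**Proposition 1.** *For every integer $K\ge6$ there is a pair $(\Sigma,Q)$ with $p=4^K$ that satisfies (A1) with $\rho=1/(8^K+1)$ and has the following property. For $s=2^K$ and all integers $0\le l\le K-6$,*
$$\mathcal L(s)\le K+12,\qquad \mathcal E(2^ls)^2\ge2^{-l-9}(K-l-5)^2 .$$
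*Consequently, Theorem 2 is false if $\log(2/\rho)$ is replaced by a function that is $o(\log(2/\rho))$ as $\rho\to0$.*

## 3 Application to Factor Markets

### 3.1 The Optimal Rate

**Corollary 2.** *Under (A2), there are $c',C'>0$, depending only on $\rho$ and $\eta$, such that for all integers $2\le s\le c'p$,*
$$c'\,\frac{V^2\log^2(p/s)}{s}\le\underline{\mathcal L}(s)\le\mathcal L(s)\le C'\,\frac{V^2\log^2(p/s)}{s}.$$

Each of roughly $\log_2(p/s)$ horizons contributes a tracking error of order $V/\sqrt s$. The horizons compete for the same trades, so their errors add before being squared. In particular, when $V$ is of order one, keeping the loss bounded as $p$ grows takes order $\log^2p$ trades per date.

### 3.2 Date-by-Date Optimization

Let asset $0$ be cash. Let $R_{t,j}=f_t+\epsilon_{t,j}$ for $j\ge1$, where all $f_t$ and $\epsilon_{t,j}$ are independent standard normal variables. Take $\pi_0=1/2$ and $\pi_j=1/(2p)$, which solves (1) when $\gamma\mu=2\Gamma\pi$. Then (3) gives
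$$\Sigma=I+\mathbf 1\mathbf 1^\top,\qquad \xi_{t,j}=\frac{f_t+2\epsilon_{t,j}-\bar\epsilon_t}{4p}, \tag{6}$$
where $\bar\epsilon_t$ is the average of the $\epsilon_{t,j}$. Here $1\le16p^2Q_{jj}\le5$ and $\mathbf 1^\top Q\mathbf 1\ge1/16$. So $V$ is of order one, and after normalization (A2) holds with $b=\mathbf 1$, $\rho=1/2$ and $\eta=1/5$.

In model (4), the reallocation program of Fan et al. with quadratic costs becomes
$$\delta_t\in\arg\min_{\|\delta\|_0\le s}\ \|x_{t-1}+\xi_t+\delta\|_\Sigma^2+\beta\|\delta\|_2^2 . \tag{7}$$
Here the true moments are used, and the cash leg is neither counted nor charged.

**Theorem 3.** *Consider market (6), with $0\le\beta\le1$ and an integer $2\le s\le p^{1/3}$. The rule (7), with any nonanticipating tie-breaking, satisfies*
$$\liminf_{m\to\infty}\frac1m\sum_{t=1}^mE\|x_t\|_\Sigma^2\ge\frac{c\,p^{1/3}}{s^2}.$$
*Under the same cap, Algorithm 1 achieves $E\{\|x_t\|_\Sigma^2+\beta\|\delta_t\|_2^2\}\le C\log^2(p)/s$ at every date.*

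The reason is that (7) uses every stock it trades to hedge the latest factor shock. It therefore rarely leaves a traded stock close to its target weight, and these deviations accumulate across the universe.

## 4 Conclusion

In the first-order Gaussian model with idiosyncratic risk, one-date sparse rebalancing problems determine the long-run cost of a cardinality cap, up to constants in the loss and in the cap. They must be combined across all dyadic horizons. Repeating the one-date optimum can be polynomially worse.

The results take the small-return approximation before the long-run limit, and they do not cover estimation error or proportional costs. We do not claim that the factor $\rho^{-1}$ in Theorem 1 or the exponent $1/3$ in Theorem 3 is optimal. We also make no claim about the running time of the subset search in (5).

## Supplementary Material: Proofs

### S.1 Standard Inequalities

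We use three published results. The vector forms of the first two follow by summing over coordinates, and they apply to $\|\cdot\|_\Sigma$ through $\Sigma^{1/2}$.

- **Gebelein (1941).** Let $X,Y$ be jointly Gaussian standard vectors with $\mathrm{Cov}(X,Y)=\theta I$. If $F(X)$ and $F'(Y)$ are centered and square integrable, then
$$|E\langle F(X),F'(Y)\rangle|\le|\theta|\,\big(E\|F(X)\|^2\,E\|F'(Y)\|^2\big)^{1/2}.$$
- **Efron–Stein (Steele, 1986).** Let $Y$ be a square-integrable function of finitely many independent variables, and let $Y^{(i)}$ be its value after resampling the $i$th. Then $E\|Y-EY\|^2\le\frac12\sum_iE\|Y-Y^{(i)}\|^2$.
- **Gaussian concentration (Borell, 1975).** If $Z$ is standard Gaussian and $\mathcal A$ is closed with $P(Z\in\mathcal A)\ge1/2$, then $P\{\mathrm{dist}(Z,\mathcal A)>u\}\le e^{-u^2/2}$ for $u\ge0$.

We also need two elementary bounds. A standard normal $Z$ has $E\min(Z^2,1)>1/2$. Hence, for $\zeta\sim N(0,v^2)$,
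$$E\min(\zeta^2,\lambda^2)\ge\tfrac12\min(v^2,\lambda^2). \tag{8}$$
Next, let $\zeta_j\sim N(0,v_j^2)$ have arbitrary dependence, with $v_j$ nonincreasing. For every integer $n\ge0$,
$$E\min_{|S|\le n}\sum_{j\notin S}\zeta_j^2\ge\tfrac12\sum_{j>2n}v_j^2 . \tag{9}$$
This is trivial if $n=0$ or if the right side is an empty sum. Otherwise, note that $\sum_{j\notin S}\zeta_j^2\ge\sum_j\min(\zeta_j^2,\lambda^2)-n\lambda^2$, and apply (8) with $\lambda=v_{2n}$.

### S.2 Proof of Lemma 1

If $2n\ge p$, then $\xi_{>2n}=0$ and $G(n)=0$. Assume $2n<p$. We have $\|\xi\|_\Sigma\le\|\xi\|_1$, and $E\|\xi\|_1^2\le V^2$ by Minkowski's inequality. Therefore $G(0)\le2V^2$.

For $n\ge1$, fix $\zeta=\xi_{>2n}$, which we may assume is nonzero. Draw $h_1,\dots,h_n$ independently, each equal to $\mathrm{sign}(\zeta_j)\|\zeta\|_1e_j/n$ with probability $|\zeta_j|/\|\zeta\|_1$. Set the other $h_i$ to zero. The sum of the $h_i$ has mean $\zeta$, and each of the two terms in (5) has mean at most $\|\zeta\|_1^2/n$. Thus $g_n(\xi)\le2\|\xi\|_1^2/n$. Also $\tau(2n)\le v_{2n}V\le V^2/(2n)$. Hence $G(n)\le5V^2/(2n)\le5V^2/(n+1)$.

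Under (A1), inequality (9) gives $\tau(2n)\le2D(n)/\rho$. Let $y$ attain $d(\xi,n)$, and put $h=\xi_{>2n}-(\xi-y)$. This vector has at most $3n$ nonzero entries, and
$$E\|h\|_2^2\le2\tau(2n)+2D(n)/\rho\le6D(n)/\rho .$$
Using its entries as the $h_i$ in (5) gives $G(n)\le D(n)+6D(n)/\rho+2D(n)/\rho\le9D(n)/\rho$. ∎

### S.3 Proof of Lemma 2

**Number of trades.** There are at most $5n_k$ slots of level $k$. The weights are powers of two taken in decreasing order, so each group except the last fills exactly. There are thus at most $\lceil5\sum_k2^{-k}n_k\rceil$ groups. Each refresh changes at most two coordinates of $y_t$.

**Decomposition of the loss.** Put $B_k=2^kG(n_k)$. We have $x_t=z_t-y_t$. Let $\bar y_t$ be the conditional mean of $y_t$ given all the $\xi_u$. Then
$$E\|x_t\|_\Sigma^2=E\|z_t-\bar y_t\|_\Sigma^2+E\|y_t-\bar y_t\|_\Sigma^2 .$$
Extend the draws to dates $t\le0$, at which all quotes vanish.

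**The first term.** Define the averaging operators
$$(M_k\phi)_t=\sum_{a\ge0}2^{-k}(1-2^{-k})^a\phi_{t-a},$$
so that $M_0$ is the identity. A slot of level $k$ with quote sequence $\phi$ has conditional mean $(M_k\phi)_t$.

In terms of the lag operator $\mathsf B$, we have $M_k=2^{-k}/\{1-(1-2^{-k})\mathsf B\}$. Consequently
$$M_k-M_{k+1}=M_k\,\frac{(1-\mathsf B)/2}{1-(1-2^{-k-1})\mathsf B},$$
which says that $(M_k-M_{k+1})z=M_ku^k$.

In coordinate $j\le2n_K$, sum this identity over $k<k_j$. These are exactly the levels with $j>2n_k$. Coordinates $j>2n_K$ of $z$ and $u^k$ vanish almost surely. We obtain
$$z_t-\bar y_t=\sum_{k<K}\big(M_kF_k(u^k)\big)_t,\qquad F_k(\zeta)=\zeta_{>2n_k}-\sum_ih_{n_k,i}(\zeta).$$

For each assignment of coordinates in (5), the minimizer is linear in $\zeta$ and the minimum is a quadratic form. With our tie-breaking, $h_{n,i}(a\zeta)=a\,h_{n,i}(\zeta)$ for all real $a$, and the same holds for $F_k$. In particular, $F_k$ is odd, so $F_k(\xi)$ is centered. Also $E\|F_k(\xi)\|_\Sigma^2\le G(n_k)$.

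For $k\le l$ and any dates $t,t'$, we have $\mathrm{Cov}(u_t^k,u_{t'}^l)=\kappa Q$ with
$$0\le\kappa\le\tfrac14\sum_{a\ge0}(1-2^{-k-1})^a=2^{k-1}. \tag{10}$$
Homogeneity and Gebelein's inequality give
$$\big|E\,F_k(u_t^k)^\top\Sigma F_l(u_{t'}^l)\big|\le2^{k-1}\sqrt{G(n_k)G(n_l)}=\tfrac12\,2^{-(l-k)/2}\sqrt{B_kB_l}.$$
The weights of each $M_k$ sum to one, and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. Hence
$$E\|z_t-\bar y_t\|_\Sigma^2\le3\sum_{k<K}B_k .$$

**The second term.** Condition on the $\xi_u$ and apply Efron–Stein to the draws at dates $1,\dots,t$. Slots of level $0$ are alone in their groups, so their draws are deterministic.

Resampling a draw affects at most two slots: the one originally drawn and the one newly drawn. The changes in these two slots have the same mean square, by exchangeability. For a slot with quotes $\phi$, let $T_2<T_1\le t$ be its last two refresh dates. Removing one of its refreshes changes its content only if that refresh is at $T_1$. The content then changes from $\phi_{T_1}$ to $\phi_{T_2}$. Therefore
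$$E\|y_t-\bar y_t\|_\Sigma^2\le2\sum_{\text{slots of level}\,\ge1}E\|\phi_{T_1}-\phi_{T_2}\|_\Sigma^2 .$$

The pair $(T_1,T_2)$ is independent of the $\xi_u$, and its law depends only on the level. By (10) and homogeneity, the hedge slots of level $k$ contribute at most $4\cdot2^{k-1}G(n_k)=2B_k$ to the sum. Since $E(T_1-T_2)=2^k$, the core slots of level $k\ge1$ contribute at most $2^k\tau(2n_{k-1})\le2B_{k-1}$. The second term is thus at most $8\sum_{k<K}B_k$. ∎

### S.4 Proof of Theorem 1

For part (i), let $\Phi(n)=9D(n)/\rho$. For part (ii), let $\Phi(n)=5V^2/(n+1)$ when $n<p$, and $\Phi(n)=0$ otherwise. In both cases $G\le\Phi$ by Lemma 1. Put
$$s'=s/90,\qquad a_i=\sqrt{2^i\,\Phi(\lfloor2^is'\rfloor)},\qquad A=\sum_{i\ge0}a_i,$$
and choose
$$i(k)=\min\{i\ge0:a_i\le2^{i-k}A\},\qquad n_k=\lfloor2^{i(k)}s'\rfloor .$$
The sequence $i(k)$ is nondecreasing. Only finitely many $a_i$ are nonzero, so there is a first $K$ with $a_{i(K)}=0$. Then $\tau(2n_K)\le G(n_K)=0$, as Algorithm 1 requires.

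**Loss.** If $k<K$ and $i(k)=i$, then $2^kG(n_k)\le2^{k-i}a_i^2$ and $2^{k-i}\le A/a_i$. Summing the geometric series over these $k$ gives at most $2Aa_i$. By Lemma 2, the loss is at most $22A^2$.

**Cap.** The levels with $i(k)=0$ contribute at most $2$ to $\sum_k2^{i(k)-k}$. If $i(k)=i\ge1$, minimality gives $2^{i-k}<2a_{i-1}/A$, so these levels contribute at most $4a_{i-1}/A$. Hence $\sum_k2^{-k}n_k\le6s'$. The number of trades is at most $2\lceil s/3\rceil\le s$.

In case (i), $A^2=9\rho^{-1}\mathcal E(s/90)^2$. In case (ii), $a_i^2\le450V^2/s$, and at most $\lceil\log_2(90p/s)\rceil$ of the $a_i$ are nonzero. ∎

### S.5 Proof of Lemma 3

Write $\xi=Q^{1/2}Z$ with $Z$ standard Gaussian. The set $\mathcal A=\{a:d(Q^{1/2}a,n)\le r^2\}$ is closed and has Gaussian measure at least $3/4$.

For a unit vector $e$, the total variation distance between $N(0,I)$ and $N(e,I)$ is less than $1/2$. So $\mathcal A+e$ has measure greater than $1/4$, and it meets $\mathcal A$. Thus $e$ is a difference of two points of $\mathcal A$, which implies $d(Q^{1/2}e,2n)^{1/2}\le2r$.

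Now write $Z=a+\Delta e$, with $a\in\mathcal A$, $e$ a unit vector and $\Delta=\mathrm{dist}(Z,\mathcal A)$. Scalar multiplication preserves sparsity, so $d(\xi,3n)^{1/2}\le r(1+2\Delta)$. Gaussian concentration gives $E\Delta^2\le2$. Hence $D(3n)\le(1+2\sqrt2)^2r^2\le15r^2$. ∎

### S.6 Proof of Lemma 4

Let $v^2$ be the step variance. Put $\varphi(a)=\min(\lambda^2,\lambda|a|)$, which is subadditive. Let $T$ be the smallest power of two in $[2,m]$ with $\rho v^2T^2\ge\lambda^2$. If there is none, let $T=2m$. Put $L=T/2$. Then either $L=1$ or $\rho v^2L^2<\lambda^2$.

The coefficient $z_I$ is a combination of the steps inside $I$, with weights of absolute value $|I|^{-1/2}\min(a,|I|-a)$ for $1\le a<|I|$. Hence
$$\mathrm{Var}(z_I)=v^2(|I|^2+2)/12 . \tag{11}$$

**Step 1: the number of blocks.** We claim that
$$\lambda^2m/L\le48(\lambda^2EN+\rho EX)+\lambda^2. \tag{12}$$
This is clear if $T=2m$. Otherwise, for each dyadic interval $I$ of length $T$, either $y$ changes inside $I$ or $y_I=0$. By Bessel's inequality,
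$$\lambda^2N+\rho X\ge\sum_{|I|=T}\min(\lambda^2,\rho z_I^2).$$
By (8) and (11), the right side has mean at least $\lambda^2m/(24T)$. This proves (12).

**Step 2: long intervals.** Fewer than $m/L$ dyadic intervals have length greater than $L$. They contribute at most $\lambda^2m/L$ to $\sum_I\varphi(y_I)$.

**Step 3: short intervals.** Divide $\{1,\dots,m\}$ into dyadic blocks of length $L$. On each block, let $\bar z$ equal the value of $z$ at the first date of the block. Then
$$\rho E\|z-\bar z\|_2^2\le\rho mv^2(L-1)\le\lambda^2m/L . \tag{13}$$
For $|I|\le L$ we have $y_I=(y-\bar z)_I$. Blocks on which $y$ is constant contribute nothing. The other blocks split into at most $2N$ intervals $J$ in total, on each of which $y-\bar z$ equals a constant $c_J$.

Fix such a $J$ and a dyadic length $\ell$. At most two dyadic intervals $I$ of length $\ell$ have $\langle1_J,H_I\rangle\ne0$, and for these
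$$|\langle1_J,H_I\rangle|\le|J|^{1/2}\min\big(\ell/|J|,\ |J|/\ell\big)^{1/2}.$$
At most $2\log_2(1/\rho)+1$ lengths satisfy $\rho\le\ell/|J|\le1/\rho$. For these, use $\varphi\le\lambda^2$. For the other lengths, use $\varphi(a)\le\lambda|a|$ and sum two geometric series. Their total is at most
$$14\lambda\sqrt\rho\,|c_J||J|^{1/2}\le7\lambda^2+7\rho c_J^2|J| .$$
Subadditivity now gives
$$\sum_{|I|\le L}\varphi(y_I)\le C\lambda^2\log(2/\rho)N+7\rho\|y-\bar z\|_2^2 .$$
Finally, $\|y-\bar z\|_2^2\le2X+2\|z-\bar z\|_2^2$. Taking expectations and applying (13) and (12) completes the proof. ∎

### S.7 Proof of Theorem 2

Take a clairvoyant strategy with finite long-run loss $\ell$. Put $y_t=-\sum_{u\le t}\delta_u$, so that $x_t=z_t-y_t$. Fix $\lambda>0$ and define
$$\kappa_k=\frac{4^k+2}{12},\qquad \psi_k=E\min_y\big\{\|\sqrt{\kappa_k}\,\xi-y\|_\Sigma^2+\lambda^2\|y\|_0\big\}.$$
As in (11), $z_I$ has the law of $\sqrt{\kappa_k}\,\xi$ when $|I|=2^k$.

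**Step 1: the strategy bounds all the $\psi_k$ together.** Round each entry of $y_I$ of absolute value below $\lambda$ to $0$ or to $\lambda\,\mathrm{sign}(y_{I,j})$, independently and without bias. The expected number of nonzero entries is $\lambda^{-2}\sum_j\varphi(y_{I,j})$. Since $\Sigma_{jj}=1$, the added mean square error is at most $\sum_j\varphi(y_{I,j})$. Thus
$$\min_y\big\{\|z_I-y\|_\Sigma^2+\lambda^2\|y\|_0\big\}\le\|x_I\|_\Sigma^2+2\sum_j\varphi(y_{I,j}).$$

Sum over $I$, take expectations and divide by $m$. Bessel's inequality gives $\sum_I\|x_I\|_\Sigma^2\le\sum_{t\le m}\|x_t\|_\Sigma^2$. Apply Lemma 4 to each coordinate $j$, noting that
$$\sum_jN_j\le\sum_{t\le m}\|\delta_t\|_0,\qquad \rho\sum_jX_j\le\sum_{t\le m}\|x_t\|_\Sigma^2 .$$
The second inequality is (A1). Letting $m\to\infty$ along powers of two, we obtain
$$\sum_{k\ge1}2^{-k}\psi_k\le C_1\big\{\ell+\lambda^2s\log(2/\rho)\big\}. \tag{14}$$

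**Step 2: each $\psi_k$ bounds $D$.** By Markov's inequality, the minimum defining $\psi_k$ is at most $4\psi_k$ with probability at least $3/4$. Suppose $\psi_k\le n\lambda^2/12$. On that event the minimizer has at most $n/3$ nonzero entries, so $d(\xi,n/3)\le4\psi_k/\kappa_k$. Lemma 3 then gives $D(n)\le60\psi_k/\kappa_k$. Therefore, for every real $n>0$,
$$\psi_k\ge\tfrac1{720}\min\{n\lambda^2,\ 4^kD(n)\}. \tag{15}$$

**Step 3: choice of scales.** Put
$$s'=5760\,C_1s\log(2/\rho),\qquad a_i=\sqrt{2^iD(2^is')},\qquad A=\sum_ia_i=\mathcal E(s').$$
We may assume $A>0$. Take $\lambda^2=A^2/s'$.

For each $i$ with $a_i>0$, let $k(i)$ be the least integer $k$ with $2^k>2^iA/a_i$. Then $k(i)\ge1$ and $A/a_i<2^{k(i)-i}\le2A/a_i$. Applying (15) with $n=2^is'$ and $k=k(i)$ gives
$$2^{-k}\psi_k\ge\tfrac1{720}\min\{2^{i-k}A^2,\ 2^{k-i}a_i^2\}\ge\frac{Aa_i}{1440}.$$
Because $D$ is nonincreasing, $2^i/a_i$ grows by a factor of at least $\sqrt2$ at each step. So each $k$ equals $k(i)$ for at most two values of $i$. Summing over $i$ and using (14),
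$$\frac{A^2}{2880}\le C_1\ell+\frac{A^2}{5760}.$$
Hence $\ell\ge A^2/(5760\,C_1)$. ∎

### S.8 Proof of Proposition 1

**The market.** Put $N=2^K$. Divide the $N^2$ assets into bundles $i=0,\dots,N-1$ of size $N$, and write $x=(x^0,\dots,x^{N-1})$. Index the assets in a bundle by $\omega\in\{\pm1\}^K$, and let $r_k(\omega)=\omega_k/\sqrt N$. The vectors $r_1,\dots,r_K$ are orthonormal. Let $P$ be the orthogonal projection onto their span.

For $1\le k\le K$ and $0\le a<2^k$, define
$$\Theta_{k,a}(x)=\sum_{i\equiv a\ (\mathrm{mod}\ 2^k)}r_k^\top x^i,\qquad \|x\|_{\Sigma^\circ}^2=\sum_i\|(I-P)x^i\|_2^2+\sum_{k,a}\Theta_{k,a}(x)^2 .$$
The matrix $\Sigma^\circ$ has unit diagonal, and $\Sigma^\circ\preceq NI$ by Cauchy–Schwarz. Let $\Sigma=\Sigma^\circ+N^{-3}I$. It satisfies (A1) with $\rho=1/(N^3+1)$.

Take independent $\zeta_{k,a}\sim N(0,4^{-k})$, and let $\xi^i=\sum_{k:\,2^k>i}\zeta_{k,i}r_k$. Then $\Theta_{k,a}(\xi)=\zeta_{k,a}$, $(I-P)\xi^i=0$ and $E\|\xi\|_2^2\le1$.

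**A good strategy.** At date $u$, trade only bundle $u\bmod N$. The trade is the sum of separate linear responses to all shocks so far. These contributions are independent and centered, so their expected losses add. It suffices to bound the total expected loss caused by one shock, say the one at date $t$.

For each $k$ and each date $u\in[t,t+2^k)$, add $-\zeta_{k,a}r_k$ to the active bundle, where $a=u\bmod2^k$. This cancels $\Theta_{k,a}$. For each $k$, the accumulated expected $\Sigma^\circ$-loss is at most $2^k\cdot2^k\cdot4^{-k}=1$.

After $N$ dates, the shock and its responses sum to a vector $w$ with $\Sigma^\circ w=0$ and $\|w\|_2\le2\|\xi\|_2$. During the next $N^3$ dates, remove $w^i/N^2$ at each visit to bundle $i$. The remainder always differs from a multiple of $w$ by a vector of norm at most $\|w\|_2/N^2$. This phase has expected $\Sigma^\circ$-loss at most $N^3\cdot N\cdot4/N^4=4$, and it ends at zero.

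Throughout both phases the contribution has norm at most $2\|\xi\|_2$. The term $N^{-3}I$ therefore adds at most $4(N+N^3)/N^3\le8$. Hence $\mathcal L(N)\le K+12$.

**The one-date losses.** Every $u$ in the range of $P$ satisfies $\|u\|_4^4\le3\|u\|_2^4/N$, by the fourth-moment formula for sums of random signs. If $|S|\le N/12$, Cauchy–Schwarz gives $\|u_S\|_2^2\le\|u\|_2^2/2$. By duality, $\|(I-P)y^i\|_2^2\ge\|y^i\|_2^2/2$ whenever $\|y^i\|_0\le N/12$.

Fix $2\le k\le K$ and $y$ with $\|y\|_0\le N2^k/48$. At most $2^k/4$ residue classes of bundles modulo $2^k$ contain more than $N/12$ nonzero entries of $y$. For any other class $a$,
$$\Theta_{k,a}(y)^2\le\tfrac1{12}\sum_{i\equiv a}\|y^i\|_2^2\le\sum_{i\equiv a}\|(I-P)y^i\|_2^2 .$$
Such a class contributes at least $\Theta_{k,a}(y)^2+\{\zeta_{k,a}-\Theta_{k,a}(y)\}^2\ge\zeta_{k,a}^2/2$ to $\|\xi-y\|_\Sigma^2$. By (9),
$$D(N2^k/48)\ge2^{-k}/8 .$$
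Taking $k=i+l+6$ gives $2^iD(2^{i+l}N)\ge2^{-l-9}$ for $0\le i\le K-l-6$. This proves the bound on $\mathcal E(2^ls)$.

Finally, $\log(2/\rho)$ has order $K$. If $2^l=o(K)$, the two bounds show that $\mathcal L(s)/\mathcal E(2^ls)^2\to0$. ∎

### S.9 Proof of Corollary 2

The upper bound is Theorem 1(ii). For the lower bound, put $\nu^2=b^\top Qb$. By (A2) and Cauchy–Schwarz, $\nu^2\ge\eta p\operatorname{tr}Q\ge\eta V^2$.

Let $y$, with support $S$, attain $d(\xi,n)$, and put $x=\xi-y$. Then
$$b^\top\xi=\Big(b^\top x-\sum_{j\in S}b_jx_j\Big)+\sum_{j\in S}b_j\xi_j .$$
By Cauchy–Schwarz and (A2), the bracket is at most $\sqrt{(n+1)/\rho}\,\|x\|_\Sigma$ in absolute value. The last sum is at most $\sqrt n\,\|\xi\|_2$ in absolute value. Taking $L^2$ norms,
$$\nu\le\sqrt{(n+1)D(n)/\rho}+\sqrt{n\operatorname{tr}Q}.$$
For $1\le n\le\eta p/4$, the last term is at most $\nu/2$. Hence $D(n)\ge\rho\eta V^2/(8n)$ in that range.

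Assumption (A2) implies (A1), so Theorem 2 applies with $s'=Cs\log(2/\rho)$, where we may take $s'\ge1$. Each $k$ with $2^ks'\le\eta p/4$ contributes at least $\{\rho\eta V^2/(8s')\}^{1/2}$ to $\mathcal E(s')$. If $c'$ is small enough, there are at least $\frac12\log_2(p/s)$ such $k$. ∎

### S.10 Proof of Theorem 3

The hypotheses imply $p\ge4s$. Write $x_u^+=x_{u-1}+\xi_u$.

**Step 1: the selected set.** Extend the support of $\delta_u$ to a set $S$ of size exactly $s$, and call its members *selected*. Optimizing (7) on $S$ lowers the objective by
$$g_S^\top\{(1+\beta)I+\mathbf 1\mathbf 1^\top\}^{-1}g_S,\qquad g=x_u^++(\mathbf 1^\top x_u^+)\mathbf 1 .$$
This is a strictly convex, symmetric function of the selected entries of $g$, and $S$ maximizes it.

The entries of $x_u^+$ are almost surely distinct. If a selected entry lay between two unselected entries, swapping it for one of them would increase the gain, by strict convexity. So $S$ consists of the $k$ largest and $s-k$ smallest entries of $x_u^+$, for some $0\le k\le s$. These $s+1$ candidate sets do not depend on $f_u$, which shifts all entries equally.

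**Step 2: dependence on the factor shock.** For a fixed candidate $S$ and $j\in S$, the first-order conditions give the post-trade value
$$\frac1{1+\beta}\Big\{\beta x_{u,j}^++\frac{\sum_{i\in S}x_{u,i}^+-(1+\beta)\mathbf 1^\top x_u^+}{1+\beta+s}\Big\}.$$
This is affine in $f_u$. Its slope has absolute value
$$\frac{p-s-\beta}{4p(1+\beta+s)}\ge\frac1{24s}.$$

**Step 3: few stocks stay near their targets.** Fix an integer $T\ge1$, a date $t>T$ and a number $r>0$. Let $\mathcal B_j$ be the event that $|x_{t-T,j}|\le r$ and $|x_{t,j}|\le r$.

If $j$ is not selected during $(t-T,t]$, then $\mathcal B_j$ forces $|z_{t,j}-z_{t-T,j}|\le2r$. This increment is Gaussian with standard deviation at least $\sqrt T/(4p)$. So this case has probability at most $7rp/\sqrt T$.

Otherwise, let $u$ be the last date in $(t-T,t]$ at which $j$ is selected. Then $\mathcal B_j$ forces $|x_{u,j}+z_{t,j}-z_{u,j}|\le r$. We take a union bound over the $T$ possible dates $u$.

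For a fixed $u$, condition on all sources of randomness except $f_u$. This fixes $x_{u-1}$, the candidate sets and $z_t-z_u$. There are $s(s+1)\le2s^2$ pairs consisting of a candidate set and one of its members. By Step 2, the post-trade value of each pair falls in a given interval of length $2r$ with probability at most $20rs$. Therefore
$$\sum_{j=1}^pP(\mathcal B_j)\le\frac{7rp^2}{\sqrt T}+40\,Trs^3 .$$

Take $T=\lceil p^{4/3}/s^2\rceil\le2p^{4/3}/s^2$ and $r=1/(174\,sp^{1/3})$. The right side is at most $87rsp^{4/3}=p/2$. Since $\Sigma\succeq I$,
$$E\|x_{t-T}\|_\Sigma^2+E\|x_t\|_\Sigma^2\ge r^2\sum_j\{1-P(\mathcal B_j)\}\ge r^2p/2 .$$
Averaging over $t$ gives the lower bound $r^2p/4=cp^{1/3}/s^2$.

**Step 4: the ladder.** Theorem 1(ii) gives $\sup_tE\|x_t\|_\Sigma^2\le C\log^2(p)/s$ for Algorithm 1. Since $\delta_t=x_t-x_{t-1}-\xi_t$ and $\Sigma\succeq I$,
$$E\|\delta_t\|_2^2\le6\sup_uE\|x_u\|_\Sigma^2+3\operatorname{tr}Q .$$
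As $\operatorname{tr}Q\le1/p\le1/s$ and $\beta\le1$, the transaction cost is also at most $C\log^2(p)/s$. ∎
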